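# Sharp Limits for Sketching the Determinant in Federated Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for federated linear contextual bandits rely on the determinant of the pooled covariance matrix, and Yang, Xie, Liu and Lian recently proposed computing it from small sketches. We determine how accurately any protocol can do this. Suppose that $M$ agents hold $d$-dimensional contexts whose pooled covariance has norm at most $\kappa$, and that they communicate for $r$ rounds with messages of $d^{2-\gamma}$ bits. For large $d$, the optimal approximation ratio for the log-determinant is
$$1+(M-1)\Big(1-\frac{2\ln(r/\gamma)}{\ln\kappa}\Big)_+\pm O_M\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big).$$
One number per agent already gives ratio $M$. Hence, when $\kappa$ is large, no constant-round protocol with sketch size $d^{1-\gamma}$ does appreciably better. For the logarithm of the determinant ratio that triggers communication, the optimal ratio is $1+\gamma\sqrt\kappa/r$ up to factors logarithmic in $\kappa$. Our log-determinant algorithm clips the local spectra separately at every scale. The lower bounds allow arbitrary nonlinear, randomized and interactive messages. They rest on a new bound for the correlation between a bounded-round protocol and an interleaved product of Gaussian matrices.

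## 1 Introduction

A linear contextual bandit summarizes its past actions in a covariance matrix $V$. The *information gain* $\ln\det(I+V)$ measures how much has been learned. It sets the confidence radius, appears in the regret bound, and tells the learner when to change its policy [2].

In the federated problem, $V$ is a sum of matrices held by different agents. Here the determinant also schedules communication: an agent uploads when its new data would raise the determinant by a prescribed factor [3, 4, 5]. Evaluating these determinants exactly involves exchanging $d\times d$ matrices.

Yang, Xie, Liu and Lian [1] address this cost with FSCLB, which exchanges $l\times d$ sketches and reads the determinant off the merged sketch. The result is exact when the rank of the data is below $l$. Otherwise the error depends on the spectral tail. This leaves a basic question. *How well can the determinant be computed from short messages, with the best possible sketch and no assumption on the tail?*

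Existing lower bounds for linear sketches do not answer it. An agent may compute any function of its own data, and the Frequent Directions sketches of [1] are themselves nonlinear. The server may also interact with the agents. Finally, the local matrices are positive semidefinite, so they cannot cancel one another.

We answer the question to leading order. Our contributions are as follows.

**Algorithmic framework.**

1) *Clipping at every scale.* The information gain is an integral of effective dimensions over regularization levels $t$. At level $t$, one agent acts as a preconditioner and the others clip their eigenvalues at $Rt$. The clipped problem is well conditioned, and the clipping error is controlled by the local gains.

2) *Trading rounds for sketch size.* With $r$ rounds and sketch size about $d^{1-\gamma}$, the server estimates traces of polynomials of degree about $r/\gamma$. This allows $R\approx(r/\gamma)^2$.

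**Theoretical analysis.** We prove that the resulting ratio is optimal among all protocols, including its leading constant (Theorem 5.1). We also determine the optimal ratio for the trigger statistic up to logarithmic factors (Theorem 5.2). These results concern the determinant itself and are not regret lower bounds.

**Table 1: Approximating the information gain.** The last two rows omit a term $O_M(\ln\ln\kappa/\ln\kappa)$.

| Method | Rounds | Bits per message | Ratio |
|---|---|---|---|
| Send the local matrices | $1$ | $\widetilde O(d^2)$ | $1+o(1)$ |
| Send the local gains | $1$ | $O(\ln d)$ | $M+o(1)$ |
| Merge sketches as in [1] | $1$ | $\widetilde O(ld)$ | depends on the tail |
| Chebyshev expansion as in [11] | $\widetilde O(\sqrt\kappa)$ | $\widetilde O(d)$ | $1+\varepsilon$ |
| **Algorithm 1** | $r$ | $d^{2-\gamma}$ | $1+(M-1)\big(1-\frac{2\ln(r/\gamma)}{\ln\kappa}\big)_+$ |
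| **Every protocol** | $r$ | $d^{2-\gamma}$ | at least the same |

## 2 Related Work

**Federated and sketched bandits.** Determinant triggers are used in synchronous [3] and asynchronous [4, 5] algorithms. Amani et al. [6] characterize the communication needed for optimal regret under stochastic contexts. Frequent Directions [7] was brought to linear bandits in [8, 9] and to federated bandits in [1]. These works do not give lower bounds for computing the determinant.

**Estimating spectral sums.** Han, Malioutov and Shin [11] estimate log-determinants by combining Chebyshev polynomials with Hutchinson's estimator [10]. Li, Nguyễn and Woodruff [12] introduced the cyclic trace estimator that we use, and multi-pass variants appear in [14]. Lemma 4.1 combines these known tools. The new algorithmic step is the clipping in Lemma 4.2.

**Lower bounds.** Nearly linear one-pass lower bounds are known for many functions of the singular values [13, 14]. The closest work is that of L. F. Yang [15], who proves nearly quadratic lower bounds for Schatten norms, for linear sketches and one-pass turnstile streams. That proof joins two moment-matched spectra by a moment-preserving path and integrates by parts along it. Appendix A.5 uses the same plan, with a correlation bound for interactive protocols in place of the analysis of linear measurements. Polynomial degree also governs lower bounds for matrix–vector queries [16] and for distributed optimization under structural assumptions [17]. To our knowledge, no superlinear communication lower bound was known for a constant-factor approximation of the information gain.

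The idea of regularizing a protocol's posterior in Gaussian space comes from Girish, Sinha, Tal and Wu [18], who reveal linear functions of the input. Smoothed Gaussian rectangle partitions also appear in [19]. We regularize with a Langevin diffusion.

## 3 Preliminaries

### 3.1 Notation and Definition

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tensor. Let $u_+=\max\{u,0\}$. For $B\succeq0$, the matrix $\min(B,R)$ is obtained by capping each eigenvalue at $R$. Define
$$\Gamma(B)=\ln\det(I+B),\qquad \mathrm{ed}(B)=\operatorname{tr}\big[B(I+B)^{-1}\big].$$
Both are monotone in the semidefinite order. For $B,B'\succeq0$,
$$\Gamma(B+B')-\Gamma(B)=\Gamma\big((I+B)^{-1/2}B'(I+B)^{-1/2}\big)\le\Gamma(B').\tag{1}$$

Unless stated otherwise, $M,\kappa,r,\gamma$ are fixed and $d\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters, whereas $O_M(\cdot)$ depends only on $M$.

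### 3.2 Problem Setting

**Federated determinants.** Agent $j\in[M]$ holds contexts in the unit ball of $\mathbb R^d$, and $V_j$ is the sum of their outer products. Every positive semidefinite matrix arises in this way. The pooled matrix $V=\sum_jV_j$ satisfies $\|V\|\le\kappa$. We study two targets:

- the information gain $\Gamma(V)$;
- for $M=2$, the *trigger statistic* $\Delta=\Gamma(V_1+V_2)-\Gamma(V_1)$.

In the second, $V_1$ represents the data already shared and $V_2$ represents an agent's new data.

**Communication model.** In each of $r\ge1$ rounds, the server sends a message to every agent and every agent replies. Each message has at most $d^{2-\gamma}$ bits, where $\gamma\in(0,1)$. Up to logarithms, this is the size of a sketch with $d^{1-\gamma}$ rows. Messages are arbitrary measurable functions of the sender's view, and shared randomness is free.

**Approximation ratio.** A protocol has ratio $\alpha\ge1$ if, on every input whose target is at least $1/d$, the server's output $Y$ satisfies
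$$Y\le\text{target}\le\alpha Y$$
with probability at least $2/3$. The condition $1/d$ only serves to make finite precision meaningful. Let $\alpha_\Gamma$ and $\alpha_\Delta$ be the infima of the achievable ratios. By (1), the value $\max_j\Gamma(V_j)$ approximates $\Gamma(V)$ with ratio $M$.

## 4 Algorithm

Set
$$\rho=r/\gamma,\qquad q=\lceil1/\gamma\rceil-1,\qquad D=qr,\qquad l=\lfloor d^{1-\gamma}/\ln^2d\rfloor .$$
Then $\gamma q<1$ and $D\ge\max\{1,\rho/2\}$.

### 4.1 Trace Estimation from Sketches

Consider a product of at most $2D$ symmetric matrices, each a sum of locally held matrices. Split it into blocks $B_1\cdots B_q$ with at most $2r$ factors each. Draw shared independent matrices $G_1,\dots,G_q\in\{\pm l^{-1/2}\}^{d\times l}$ with uniform entries, and put $G_{q+1}=G_1$.

One round multiplies a $d\times l$ matrix by one factor. Working from both ends of every block in parallel, the server obtains all the matrices $G_i^\top B_iG_{i+1}$ in $r$ rounds. It estimates $\operatorname{tr}(B_1\cdots B_q)$ by
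$$\operatorname{tr}\prod_{i=1}^q\big(G_i^\top B_iG_{i+1}\big).\tag{2}$$

**Lemma 4.1.** *Let $0\preceq A\preceq I$ be held by one agent. Let $W$ be a sum of locally held positive semidefinite matrices, with $\|W\|\le b$ for a constant $b\ge1$. Put $S=A^{1/2}WA^{1/2}$, and let $\theta$ be either $\mathrm{ed}(S)$ or $\operatorname{tr}[AS(I+S)^{-1}]$. In $r$ rounds with messages of $O(ld\ln d)$ bits, the server can estimate $\theta$, with probability $1-o(1)$, to within*
$$\theta/\cosh(D/\sqrt b)+o(\operatorname{tr}W)+d^{-2}.$$

### 4.2 Clipping at Every Scale

The starting point is the identity $\Gamma(V)=\int_1^\infty\mathrm{ed}(V/t)\,dt/t$. For a clipping level $R\ge1$, let
$$A_t=(I+V_1/t)^{-1},\qquad W_t=\sum_{j\ge2}\min(V_j/t,R),\qquad S_t=A_t^{1/2}W_tA_t^{1/2}.$$
Since $(A_t^{-1}+W_t)^{-1}=A_t^{1/2}(I+S_t)^{-1}A_t^{1/2}$,
$$\mathrm{ed}(V_1/t+W_t)=\mathrm{ed}(V_1/t)+\operatorname{tr}\big[A_tS_t(I+S_t)^{-1}\big].\tag{3}$$
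Agent 1 knows the first term. Lemma 4.1 applies to the second with $b=MR$, however large $\kappa$ is.

For $\varepsilon\in(0,1)$, let $t_k=e^{\varepsilon k}$, and let $k_*$ be the first index with $t_{k_*}\ge(1+\kappa)/\varepsilon$. Define
$$\Gamma^*=\varepsilon\sum_{k=1}^{k_*}\mathrm{ed}(V_1/t_k+W_{t_k}).$$

**Lemma 4.2.** *We have $\Gamma^*\le\Gamma(V)$ and*
$$(1-\varepsilon)e^{-\varepsilon}\,\Gamma(V)\le\Gamma^*+\Big(1-\frac{\ln R}{\ln\kappa}\Big)_+\sum_{j\ge2}\Gamma(V_j).$$

> **Algorithm 1: Clipped Determinant Sketch**
>
> **Parameters:** $\varepsilon=1/\ln\kappa$ and $R=D^2/(M\ln^2(2/\varepsilon))$.
>
> 1. Each agent $j$ sends $\Gamma(V_j)$. Agent 1 also sends $\mathrm{ed}(V_1/t_k)$ for all $k\le k_*$.
> 2. If $R\ge1$, then in parallel with step 1, estimate the last term of (3) at every $t_k$ by Lemma 4.1. Let $\widehat\Gamma$ be the resulting estimate of $\Gamma^*$.
> 3. If $R<1$, set $\widehat\Gamma=0$.
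> 4. **Output** $\max\{\widehat\Gamma,\ \max_j\Gamma(V_j)\}/(1+2\varepsilon)$.

### 4.3 The Trigger Statistic

Let $t=1+\sqrt{\kappa\ln\kappa}/D$ and $w=tD^2$. Agent 2 splits $V_2=V_2^{\rm lo}+V_2^{\rm hi}$ into its spectral parts with eigenvalues at most $w$ and above $w$. It reports $m=\operatorname{rank}V_2^{\rm hi}$. The server estimates $\mathrm{ed}(S)$ by Lemma 4.1, with $A=(I+V_1)^{-1}$, $W=V_2^{\rm lo}/t$ and $b=D^2$.

**Lemma 4.3.** *Let $\kappa\ge32$ and $\Delta^*=\max\{\mathrm{ed}(S),\ mw/(2+2\kappa)\}$. For an absolute constant $c$,*
$$\Delta^*\le\Delta\le c\big(\ln\kappa+\sqrt{\kappa\ln\kappa}/D\big)\Delta^* .$$

### 4.4 Communication

Both algorithms make $O(1)$ parallel calls to Lemma 4.1. They therefore use $r$ rounds, and each message has $O(ld\ln d)=o(d^{2-\gamma})$ bits.

## 5 Approximation Analysis

**Theorem 5.1.** *For every $M\ge2$ there are constants $c_M,\kappa_M$ with the following property. Let $\kappa\ge\kappa_M$, $r\ge1$ and $\gamma\in(0,1)$. For all sufficiently large $d$,*
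$$\left|\,\alpha_\Gamma-1-(M-1)\Big(1-\frac{2\ln(r/\gamma)}{\ln\kappa}\Big)_+\right|\le c_M\frac{\ln\ln\kappa}{\ln\kappa}.$$
*Algorithm 1 attains the upper bound.*

**Theorem 5.2.** *There are absolute constants $c,c'>0$ such that, for $\kappa\ge32$, $r\ge1$, $\gamma\in(0,1)$ and all sufficiently large $d$,*
$$c\,\frac\gamma r\sqrt{\frac{\kappa}{\ln\kappa}}\ \le\ \alpha_\Delta\ \le\ c'\Big(\ln\kappa+\frac\gamma r\sqrt{\kappa\ln\kappa}\Big).$$

Both lower bounds hold even if the server knows $V_1$. They thus cover the arrangement in [1], where an agent downloads a sketch and evaluates the determinant locally.

In a bandit problem, $\kappa$ grows with the horizon. The next statement covers this case, and also a single learner with limited memory.

**Corollary 5.1.** *(i) Fix $M,r,\gamma$, and let $\kappa\to\infty$ at any rate as $d\to\infty$. Then $\alpha_\Gamma\ge M-o(1)$.*

*(ii) For all $\alpha,r,\gamma$ there is a $\kappa$ such that, for large $d$, no algorithm with $d^{2-\gamma}$ bits of memory and $r$ passes over the contexts approximates $\Gamma(V)$ with ratio $\alpha$.*

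The lower bounds come from one construction. For an $n\times n$ matrix $C$ with $\|C\|<1$, let $\mu_C$ be the law of $X,Y\in\mathbb R^{d\times n}$ when the rows of $[X\ \,Y]$ are independent centered Gaussians with covariance $\left(\begin{smallmatrix}I&C\\C^\top&I\end{smallmatrix}\right)$. For symmetric $C$, the matrix $I-C^2$ is the covariance of the part of a row of $Y$ that $X$ does not explain.

**Lemma 5.1.** *Fix $h\ge1$, $\delta\in(0,1/100]$ and $s\in(0,1/4]$. Let $n=\lfloor d/(16M)\rfloor$, $K=\lceil24h/\gamma\rceil$ and $\zeta=\delta/(32K^2)$. There are random symmetric $n\times n$ matrices $C^{(0)},C^{(1)}$ of norm less than one with the following properties.*

*(a) With probability $1-o(1)$, all but $2\delta n$ eigenvalues of $I-(C^{(0)})^2$ are at most $2s$.*

*(b) With probability $1-o(1)$, we have $I-(C^{(1)})^2\succeq(\zeta/4)I$.*

*(c) Draw $C^{(b)}$, then draw $(X,Y)\sim\mu_{C^{(b)}}$, and give $X$ to Alice and $Y$ to Bob. For every protocol with $h$ messages of at most $d^{2-\gamma}$ bits, the acceptance probabilities for $b=0$ and $b=1$ differ by $o(1)$, uniformly over protocols.*

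The noise level $s$ may be far below $\zeta$. So the players cannot tell whether Bob's data nearly repeat Alice's or contain something new in every direction. All proofs are in the Appendix.

**Remark 5.1.** The hard instances have $\Delta$ of order $d$. Testing $\Delta$ against a constant threshold, with a constant-factor gap, is easier: if $\theta=\operatorname{tr}[(I+V_1)^{-1}V_2]$, then $\ln(1+\theta)\le\Delta\le\theta$. A sketch can therefore support such a trigger even when it cannot report how much information was gained.

## 6 Conclusion

To leading order, the accuracy of a sketched determinant depends on rounds and sketch size only through $r/\gamma$, which is about $r\ln d/\ln(d/l)$. As this quantity grows from $1$ to $\sqrt\kappa$, the optimal ratio for the information gain falls from $M$ to $1$, linearly in its logarithm. Our proofs keep the number of rounds fixed as $d$ grows and do not optimize how large $d$ must be. Whether the same formula holds for polynomially many rounds remains open.

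## A Appendix

### A.1 Notation in Proof

We write $\mathcal G$ for standard Gaussian measure and $T_k$ for the Chebyshev polynomial of degree $k$. A quantity is $d^{-\omega(1)}$ if it decays faster than every power of $d$. In a two-party protocol the order of speakers is fixed, and the last message determines the output. All estimates are uniform over protocols.

### A.2 Technical Lemmas

**Lemma A.1 (standard Gaussian facts).**

*(i) [20] For $m\le N$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt N$, with probability at least $1-2e^{-u^2/2}$.*

*(ii) [21] A polynomial $F$ of degree at most $g$ in Gaussian variables satisfies $(\mathbb EF^{2p})^{1/p}\le(2p)^g\,\mathbb EF^2$ for every integer $p\ge1$.*

*(iii) [22] Let $\xi$ be a nondegenerate centered Gaussian vector, and let $\varphi$ be smooth with bounded derivatives. For $i\ne j$, the derivative of $\mathbb E\varphi(\xi)$ with respect to $\operatorname{Cov}(\xi_i,\xi_j)$ is $\mathbb E\,\partial_i\partial_j\varphi(\xi)$.*

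**Lemma A.2 (Langevin kernel).** *Let $\mathcal A\subseteq\mathbb R^N$ have positive measure, and put $a(x)=\Pr_{z\sim\mathcal G}(x+z\in\mathcal A)$. Then*
$$|\nabla\ln a|^2\le2\ln(1/a).\tag{4}$$
*Let $P$ be the transition kernel at time $\tau$ of the diffusion*
$$d\xi_v=\big(-\xi_v+\nabla\ln a(\xi_v)\big)\,dv+\sqrt2\,dB_v .$$
*Then $P$ preserves the measure $a\,d\mathcal G$. Every tensor-valued polynomial $F$ satisfies*
$$\int|F|^2a\,d\mathcal G\le\sum_{j\ge0}(2\tau)^j\int|P\nabla^jF|^2a\,d\mathcal G.\tag{5}$$
*Finally, let $J=2^{-1/2}\int_0^\tau\langle\nabla\ln a(\xi_v),dB_v\rangle+\frac14\int_0^\tau|\nabla\ln a(\xi_v)|^2dv$. For all $\psi\ge0$ and all $\Lambda$,*
$$\mathbb E_x\big[\psi(\xi_\tau)1_{J\le\Lambda}\big]\le e^\Lambda\,\mathbb E_{z\sim\mathcal G}\,\psi\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,z\big).\tag{6}$$

*Proof.* The function $a$ is smooth and positive, and $m:=\nabla\ln a(x)=\mathbb E[z\mid x+z\in\mathcal A]$. Jensen's inequality gives
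$$e^{|m|^2}\le\mathbb E\big[e^{\langle m,z\rangle}\mid x+z\in\mathcal A\big]\le e^{|m|^2/2}/a(x),$$
which is (4). Since $\ln(1/a)$ grows at most quadratically, the drift is smooth with at most linear growth. So the diffusion exists for all time and has all moments.

It is the reversible diffusion for $a\,d\mathcal G$, with Dirichlet form $\int|\nabla F|^2a\,d\mathcal G$ [23]. The spectral theorem and the inequality $1-e^{-2\tau u}\le2\tau u$ give
$$\int|F|^2a\,d\mathcal G\le\int|PF|^2a\,d\mathcal G+2\tau\int|\nabla F|^2a\,d\mathcal G .$$
Iterating proves (5).

By Girsanov's theorem for drifts of linear growth [24, Section 3.5], reweighting by $e^{-J}$ turns $\xi$ into an Ornstein–Uhlenbeck process. Since $1_{J\le\Lambda}\le e^{\Lambda-J}$, (6) follows. ∎

### A.3 Proofs for Section 4

*Proof of Lemma 4.1.* The function
$$p(u)=\frac u{1+u}\Big(1-\frac{T_D(1-2u/b)}{T_D(1+2/b)}\Big)$$
is a polynomial of degree $D$ with $p(0)=0$. We have
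$$T_D(1+2/b)=\cosh\big(2D\operatorname{arsinh}b^{-1/2}\big)\ge\cosh(D/\sqrt b).$$
Hence $p$ approximates $u/(1+u)$ on $[0,b]$ with relative error at most $1/\cosh(D/\sqrt b)$. Because $A\succeq0$, replacing $S(I+S)^{-1}$ by $p(S)$ changes $\theta$ by at most this relative error.

It remains to estimate, for $1\le k\le D$,
$$\operatorname{tr}S^k=\operatorname{tr}(AW)^k,\qquad\operatorname{tr}(AS^k)=\operatorname{tr}\big(A^2W(AW)^{k-1}\big).$$
Counting $A^2$ as one factor, these products have at most $2D$ factors, so (2) applies.

Write $G_iG_i^\top=I+E_i$. The $E_i$ are independent and centered, and $\mathbb E\langle E_i,T\rangle^2\le2|T|^2/l$ for every matrix $T$. Expand (2) as a sum over the subsets of the $E_i$ that appear. The empty subset gives the desired trace, and the other terms are centered and uncorrelated.

A term with $j\ge1$ of the $E_i$ has the form $\operatorname{tr}(E_{i_1}N_1\cdots E_{i_j}N_j)$. Applying the variance bound to each $E_i$ in turn bounds its second moment by $(2/l)^j\prod_a|N_a|^2$. At least one $N_a$ contains $W$, so its norm is $O(|W|)$. Each other $N_a$ has norm $O(\sqrt d)$. The variance of (2) is therefore
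$$O\big(|W|^2d^{q-1}/l^q\big)=|W|^2d^{\gamma q-1+o(1)}=o\big((\operatorname{tr}W)^2\big).$$
Chebyshev's inequality gives the claimed error.

The computation has constant depth and its entries are polynomially bounded. Rounding each transmitted number to $O(\ln d)$ bits therefore adds error at most $d^{-2}$. ∎

*Proof of Lemma 4.2.* For $t\in[t_{k-1},t_k]$ we have $\mathrm{ed}(V/t_k)\le\mathrm{ed}(V/t)\le e^\varepsilon\mathrm{ed}(V/t_k)$. Also
$$\int_{t_{k_*}}^\infty\mathrm{ed}(V/t)\,\frac{dt}t\le\frac{\varepsilon\operatorname{tr}V}{1+\kappa}\le\varepsilon\Gamma(V).$$
Hence
$$(1-\varepsilon)e^{-\varepsilon}\Gamma(V)\le\varepsilon\sum_{k=1}^{k_*}\mathrm{ed}(V/t_k)\le\Gamma(V).$$

Let $N(t)$ be the total number of eigenvalues of $V_2,\dots,V_M$ that exceed $Rt$. The matrix $V/t-(V_1/t+W_t)$ is positive semidefinite and has rank at most $N(t)$. By interlacing,
$$0\le\mathrm{ed}(V/t)-\mathrm{ed}(V_1/t+W_t)\le N(t).$$
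An eigenvalue $u\le\kappa$ contributes to $\varepsilon\sum_{k\ge1}N(t_k)$ at most
$$(\ln(u/R))_+\le(1-\ln R/\ln\kappa)_+\ln(1+u).$$
Summing over the eigenvalues proves the lemma. ∎

*Proof of Lemma 4.3.* Define $\Delta^{\rm lo}$ and $\Delta^{\rm hi}$ by replacing $V_2$ with its two parts. By (1) and monotonicity,
$$\max\{\Delta^{\rm lo},\Delta^{\rm hi}\}\le\Delta\le\Delta^{\rm lo}+\Delta^{\rm hi}.$$
We have $\Delta^{\rm lo}=\Gamma(tS)$. For $0\le tu\le\kappa$,
$$\frac u{1+u}\le\ln(1+tu)\le\big(t+\ln(1+\kappa)\big)\frac u{1+u}.$$
So $\mathrm{ed}(S)\le\Delta^{\rm lo}\le(t+\ln(1+\kappa))\,\mathrm{ed}(S)$.

If $m>0$, then $w<\kappa$, and the $m$ nonzero eigenvalues of $A^{1/2}V_2^{\rm hi}A^{1/2}$ lie in $[w/(1+\kappa),\kappa]$. Thus
$$mw/(2+2\kappa)\le\Delta^{\rm hi}\le m\ln(1+\kappa).$$
The claim follows from $w\ge D\sqrt{\kappa\ln\kappa}$. ∎

### A.4 Protocols and Interleaved Products

**Lemma A.3.** *Fix $L$ and $h$. Let $G_1,\dots,G_L$ be independent standard Gaussian matrices with compatible dimensions, all at most $d$. Each is owned by Alice or Bob, and no three consecutive matrices have the same owner. Let $x$ and $y$ list the entries owned by Alice and Bob, and let $z,z'$ be independent standard Gaussian noise.*

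*Run a protocol with $h$ messages of at most $d^{2-\gamma}$ bits on the inputs $x+z$ and $y+z'$. Its output $f\in\{0,1\}$ satisfies*
$$\big|\mathbb E[f\,G_1\cdots G_L]\big|^2\le d^{\,L+1-\gamma L/(8h)+o(1)}.$$

*Proof.* By convexity we may assume that the protocol is deterministic. Put $\tau=\ln^2d$ and $\Lambda=d^{2-\gamma/2}$.

**Setup.** A transcript $\pi$ of the first $t$ messages corresponds to a rectangle of noisy inputs. Discard rectangles of measure zero. The probability of $\pi$ given $(x,y)$ is then $a_\pi(x)b_\pi(y)$, where both factors have the form in Lemma A.2. Let $P_\pi$ and $P'_\pi$ be their Langevin kernels.

For $U\subseteq[L]$, multiply the matrices along each maximal interval of $U$, and let $\Phi_U$ be the tensor product of the results. Set $\Phi_\emptyset=1$. Let $w(U)$ be the size of $U$ plus the number of its maximal intervals. Define
$$Q_t(U)=d^{-w(U)}\sum_{\pi\text{ of length }t}\iint\big|(P_\pi\otimes P'_\pi)\Phi_U\big|^2a_\pi b_\pi\,d\mathcal G\,d\mathcal G.$$

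The kernels preserve the conditional law of $(x,y)$ given $\pi$, and the full transcript determines $f$. By Jensen's inequality,
$$\big|\mathbb E[f\,G_1\cdots G_L]\big|^2\le d^{L+1}Q_h([L]).\tag{7}$$
At $t=0$ both kernels are Ornstein–Uhlenbeck kernels, which multiply each Gaussian factor by $e^{-\tau}$. So $Q_0(\emptyset)=1$, and $Q_0(U)=d^{-\omega(1)}$ for $U\ne\emptyset$.

We prove the following recursion. Suppose that $g$ maximal intervals of $U$ are owned entirely by the sender of message $t$. Let $U^\circ$ be what remains after deleting them. Then
$$Q_t(U)\le d^{-\gamma g/2+o(1)}\sum_{U'}Q_{t-1}(U')+d^{-\omega(1)},\tag{8}$$
where $U'$ ranges over the sets obtained from $U^\circ$ by deleting some, possibly none, of the sender's indices. By symmetry, assume that the sender is Alice.

**Step 1: a good event.** Sample $(x,y)$ and the transcript $\Pi$ of length $t$. Run the diffusion $\xi$ for $a_\Pi$ from $\xi_0=x$. Let $\mathcal E$ be the event that

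- $|e^{-\tau}x|\le1$,
- $J\le\Lambda$, and
- every matrix in $\xi_\tau$ has operator norm at most $3\sqrt d$.

By invariance, $(\Pi,\xi_v)$ has the same law as $(\Pi,x)$ for every $v$. In particular, $\xi_\tau$ is standard Gaussian. So the first and third conditions fail with probability $d^{-\omega(1)}$.

There are at most $e^N$ transcripts, where $N=O(d^{2-\gamma})$. Therefore
$$\Pr\big(a_\Pi(x)<e^{-N-u}\big)\le\sum_\pi e^{-N-u}\le e^{-u}.$$
By (4), $\mathbb E|\nabla\ln a_\Pi(\xi_v)|^{2k}=O(N^k)$ for each fixed $k$. The Jensen and Burkholder–Davis–Gundy inequalities give $\mathbb EJ^{2k}=O((\tau N)^{2k})$. Since $\tau N/\Lambda\le d^{-\gamma/2+o(1)}$ and $k$ is arbitrary, $\Pr(\mathcal E^c)=d^{-\omega(1)}$.

**Step 2: deleting Alice's intervals.** Write $\Phi_U=\Phi_{U^\circ}\otimes\Psi(x)$, where $\Psi$ is the tensor product over the $g$ deleted intervals. Each has length one or two. Let $g_2$ be the number of length two.

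Fix $\Pi$, a starting point $x$ with $|e^{-\tau}x|\le1$, and a tensor $T$ with $|T|=1$. Let $p=\lceil\Lambda\rceil$. By Hölder's inequality and (6),
$$\mathbb E_x\big[\langle T,\Psi(\xi_\tau)\rangle^21_{\mathcal E}\big]\le e\,\Big(\widetilde{\mathbb E}\big[\langle T,\Psi\rangle^{2p}1_{\mathcal E'}\big]\Big)^{1/p}.$$
Under $\widetilde{\mathbb E}$, the matrices are independent Gaussians whose means have norm at most one and whose covariances are at most $I$. The event $\mathcal E'$ says that the second factor of each interval of length two has operator norm at most $3\sqrt d$.

Condition on those second factors. Then $\langle T,\Psi\rangle$ is a $g$-linear form in the remaining factors. On $\mathcal E'$, its coefficient tensor has squared norm at most $(9d)^{g_2}$, so its second moment is at most $2^g(9d)^{g_2}$. Lemma A.1(ii) gives
$$\mathbb E_x\big[\langle T,\Psi(\xi_\tau)\rangle^21_{\mathcal E}\big]=O(\Lambda^gd^{g_2}).$$
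This is trivially true when $|e^{-\tau}x|>1$.

For a tensor-valued function $F$, apply Cauchy–Schwarz to each coordinate of $F$, take the supremum over $T$, and sum over the coordinates. This yields
$$\big|\mathbb E_x[(F\otimes\Psi)(\xi_\tau)1_{\mathcal E}]\big|^2\le O(\Lambda^gd^{g_2})\,\mathbb E_x|F(\xi_\tau)|^2.\tag{9}$$

Now write $\Pi=\pi m$, where $m$ is Alice's message. Then $b_{\pi m}=b_\pi$, $P'_{\pi m}=P'_\pi$ and $\sum_ma_{\pi m}=a_\pi$. Apply (9) to
$$F_{\pi,y}(x)=\big(P'_\pi\Phi_{U^\circ}(x,\cdot)\big)(y).$$
This is a polynomial in $x$, and it does not depend on $m$.

To handle $\mathcal E^c$, let $\xi'$ be Bob's diffusion, run independently from $y$. By Jensen's inequality, the part of the expectation on $\mathcal E^c$ has mean square at most $\mathbb E[|\Phi_U(\xi_\tau,\xi'_\tau)|^21_{\mathcal E^c}]$. The pair $(\xi_\tau,\xi'_\tau)$ is standard Gaussian, so this is $d^{-\omega(1)}$ by Cauchy–Schwarz.

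Integrate (9), use invariance, and sum over $m$. We obtain
$$d^{w(U)}Q_t(U)\le O(\Lambda^gd^{g_2})\sum_{\pi\text{ of length }t-1}\iint|F_{\pi,y}(x)|^2a_\pi b_\pi\,d\mathcal G\,d\mathcal G+d^{-\omega(1)}.\tag{10}$$

**Step 3: restoring the earlier kernel.** Apply (5) to $F_{\pi,y}$ with $a=a_\pi$. Derivatives in $x$ commute with $P'_\pi$. Since $\Phi_{U^\circ}$ is multilinear, only derivatives in distinct matrices of Alice survive.

Differentiating with respect to $G_i$ deletes $i$ from the index set. Up to a permutation of tensor indices, it also adds one identity matrix for each side on which $i$ has no neighbor in the set. The number of identities added equals the decrease in $w$, and each has squared norm at most $d$. Hence the sum in (10) is at most
$$d^{w(U^\circ)+o(1)}\sum_{U'}Q_{t-1}(U').$$
Since $w(U)-w(U^\circ)=2g+g_2$ and $\Lambda/d^2=d^{-\gamma/2}$, this proves (8).

**Step 4: counting the gains.** Iterate (8) from $Q_h([L])$. Up to $d^{-\omega(1)}$, only the $O(1)$ chains
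$$[L]=U_h\supseteq\dots\supseteq U_0=\emptyset$$
contribute. In such a chain, give index $i$ the label $t$ if $i\in U_t\setminus U_{t-1}$.

Call a maximal run of equal labels a *plateau*. A plateau has a single owner, so its length is at most two. Call it a *valley* if every adjacent plateau has a larger label. A valley with label $t$ is a maximal interval of $U_t$ owned by the sender of message $t$. It is therefore counted in $g$ at that step.

From any plateau, repeatedly moving to an adjacent plateau with a smaller label reaches a valley within $h-1$ moves. So each valley accounts for at most $2h-1$ plateaus, and there are at least $L/(4h)$ valleys. Thus $Q_h([L])\le d^{-\gamma L/(8h)+o(1)}$, and (7) completes the proof. ∎

We now turn this into a bound on derivatives. For functions of an $n\times n$ matrix $C$, let $\mathcal D$ be the matrix of commuting operators
$$\mathcal D_{ab}=\frac{\partial}{\partial C_{ab}}+\frac{\partial}{\partial C_{ba}},$$
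and let $\mathcal D^k$ be its matrix power.

**Lemma A.4.** *Let $n\le d$. Let $F(C)$ be the acceptance probability under $\mu_C$ of a protocol with $h$ messages of at most $d^{2-\gamma}$ bits. Fix $k\ge1$ and $\sigma\in(0,1)$. On the set $\|C\|<1-\sigma^2$, the partial derivatives of $F$ of each fixed order are polynomially bounded in $d$, and*
$$|\mathcal D^kF(C)|\le d^{\,k+1/2-\gamma k/(8h)+o(1)}.$$

*Proof.* Write $(X,Y)=(X^0,Y^0)+\sigma(Z,Z')$, where $Z,Z'$ are standard Gaussian and independent of each other and of $(X^0,Y^0)$. The pair $(X^0,Y^0)$ still has cross-covariance $C$. Let $\varphi(X^0,Y^0)$ be the conditional acceptance probability. Its partial derivatives of each order are bounded by constants.

By Lemma A.1(iii), differentiating $F$ in $C_{ab}$ applies $\sum_i\partial_{X_{ia}}\partial_{Y_{ib}}$ to $\varphi$. This proves the first claim, and it gives
$$\mathcal D^kF=\mathbb E\big[(\partial_X^\top\partial_Y+\partial_Y^\top\partial_X)^k\varphi\big].$$
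The power expands into $2^k$ words of length $L=2k$. Each word has $k$ letters of each type and no three consecutive letters of the same type.

Fix a word and fix $(X^0,Y^0)$. Attach independent $d\times n$ standard Gaussian matrices $G_i,Z_i$ to each letter $i$. Represent $Z$ as $(2k)^{-1/2}\sum_i(G_i+Z_i)$, with the sum over the $X$-letters. Represent $Z'$ in the same way using the $Y$-letters.

The protocol is now of the form in Lemma A.3. By Gaussian integration by parts, the word applied to $\varphi$ equals
$$(2k/\sigma^2)^k\,\mathbb E\big[f\,G_1^\top G_2\cdots G_{L-1}^\top G_L\big].$$
Apply Lemma A.3, and average over $(X^0,Y^0)$. ∎

### A.5 Proof of Lemma 5.1

**Step 1: matching moments.** Let $b_j=\sin^2(\pi j/(2K))$ for $0\le j\le K$. Let $\ell_j$ be the value at $\zeta$ of the Lagrange basis polynomial for the node $b_j$.

We have $0=b_0<\zeta<K^{-2}\le b_1$. So $\ell_0\le1$, and $\ell_j$ has sign $(-1)^{j-1}$ for $j\ge1$. The polynomial $T_K(1-2u)$ equals $(-1)^j$ at $b_j$. Interpolating it, and using $|T_K'|\le K^2$ on $[-1,1]$, gives
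$$\sum_{j\ge1}|\ell_j|=\ell_0-T_K(1-2\zeta)\le2K^2\zeta=\delta/16 .$$

Define two measures. The measure $\nu_0$ has mass $16(\ell_j)_+$ at each $b_j$ with $j\ge1$. The measure $\nu_1$ has mass $16(-\ell_j)_+$ at each such $b_j$, and mass $16$ at $\zeta$. Their moments of orders $1,\dots,K$ agree, because $\zeta^k=\sum_{j\ge1}\ell_jb_j^k$ for these $k$. Call the common moment vector $\mathbf m$. Apart from the atom at $\zeta$, their combined mass is at most $\delta$.

**Step 2: a moment-preserving path.** We define coefficients $a_j(t)\in[0,1]$ for $t\in[0,1]$. Let $[u]=\min\{1,u_+\}$.

- For each atom $a$ of $\nu_0$, put $n_a=\lfloor n\nu_0(\{a\})\rfloor$ and create the coefficients $a[i-tn_a]$ for $1\le i\le n_a$.
- For each atom $a$ of $\nu_1$, put $n_a=\lfloor n\nu_1(\{a\})\rfloor$ and create the coefficients $a[i-(1-t)n_a]$ for $1\le i\le n_a$.

For each atom, at most one coefficient lies strictly between $0$ and $a$ at any time. So the vector $\mathbf p(t)$ of the first $K$ power sums equals $n\mathbf m+O(1)$, and it is $O(n)$-Lipschitz.

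We remove the $O(1)$ error. The map $\Theta(u)=(\sum_{i=1}^Ku_i^k)_{k=1}^K$ has an invertible Vandermonde Jacobian at $u^\circ=(i/(K+1))_{i=1}^K$. For a large enough constant integer $n_0$, the inverse function theorem gives an $O(n)$-Lipschitz path $u(t)\in(0,1)^K$ with
$$\Theta(u(t))=\Theta(u^\circ)-(\mathbf p(t)-n\mathbf m)/n_0.$$
Add $n_0$ copies of each $u_i(t)$ to the coefficients. The first $K$ power sums are now constant. Thus, for almost every $t$,
$$\sum_j\dot a_ja_j^{k-1}=0\quad(1\le k\le K),\qquad\text{and}\qquad\int_0^1\sum_j|\dot a_j|\,dt=O(n).\tag{11}$$

**Step 3: the matrices.** Let $v_j\sim N(0,I_n/n)$ be independent, and set
$$H_t=\sum_ja_j(t)v_jv_j^\top .$$
By Lemma A.1(i), the following hold with probability $1-e^{-\Omega(n)}$.

- The sum of $v_jv_j^\top$ over the $16n$ coefficients of the atom $\zeta$ has spectrum in $[4,36]$.
- The sum over the remaining coefficients, of which there are at most $\delta n+O(1)$, has norm at most $1.3$.

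On this event, $0\preceq H_t\preceq\frac32I$ for all $t$, and $H_1\succeq\zeta I$. Also $\operatorname{rank}H_0\le2\delta n$ for large $d$.

On this event put $C^{(b)}=(1-s)I-H_b$, and otherwise put $C^{(b)}=0$. On the event, $\|C^{(b)}\|\le1-s$ and $I+C^{(b)}\succeq I/4$. Part (a) follows by restricting to $\ker H_0$. Part (b) follows from $I-C^{(1)}\succeq\zeta I$.

**Step 4: interpolation.** Let $F$ be as in Lemma A.4, with $\sigma^2=s/4$. Choose a smooth cutoff $\chi$, with values in $[0,1]$, that equals $1$ when $\|C\|\le1-3s/4$ and $0$ when $\|C\|\ge1-s/2$. Mollifying the indicator of an operator-norm ball at scale $s/(10n)$ in each coordinate gives such a $\chi$ with polynomially bounded derivatives of each fixed order.

Define $\phi(H)=(\chi F)((1-s)I-H)$ on all $n\times n$ matrices. The acceptance probability in case $b$ is $\mathbb E\phi(H_b)+o(1)$. Letting $\mathcal D$ act on $H$, we have
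$$\frac d{dt}\mathbb E\phi(H_t)=\frac12\sum_j\dot a_j\,\mathbb E\big[v_j^\top(\mathcal D\phi)v_j\big].$$

On functions of $H_t$, the derivative in coordinate $c$ of $v_j$ acts as $a_j\sum_i(v_j)_i\mathcal D_{ic}$. Gaussian integration by parts in $v_j$ therefore gives
$$\mathbb E\big[v_j^\top(\mathcal D^k\phi)v_j\big]=\frac1n\mathbb E\operatorname{tr}\mathcal D^k\phi+\frac{a_j}n\,\mathbb E\big[v_j^\top(\mathcal D^{k+1}\phi)v_j\big].$$
Apply this for $k=1,\dots,K$. The traces do not depend on $j$, so by (11) they cancel. What remains is
$$\frac d{dt}\mathbb E\phi(H_t)=\frac1{2n^K}\sum_j\dot a_ja_j^K\,\mathbb E\big[v_j^\top(\mathcal D^{K+1}\phi)v_j\big].$$

On the event of Step 3, the cutoff equals $1$ near $(1-s)I-H_t$. Since $\gamma(K+1)/(8h)\ge3$, Lemma A.4 gives $|\mathcal D^{K+1}\phi|\le d^{K-3/2+o(1)}$ there. The complementary event contributes $d^{-\omega(1)}$. Using $\mathbb E|v_j|^2=1$ and (11),
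$$|\mathbb E\phi(H_1)-\mathbb E\phi(H_0)|\le O(n^{1-K})\,d^{K-3/2+o(1)}=d^{-1/2+o(1)}.$$
This proves (c). ∎

### A.6 Proof of Theorem 5.1

**Upper bound.** If $R<1$, then $\ln\rho=O_M(\ln\ln\kappa)$. In this case Algorithm 1 has ratio $(1+2\varepsilon)M+o(1)$, which suffices.

Suppose that $R\ge1$, and let $Y^*=\max\{\Gamma^*,\max_j\Gamma(V_j)\}$. By Lemma 4.2,
$$Y^*\le\Gamma(V)\le\frac{e^\varepsilon}{1-\varepsilon}\Big(1+(M-1)\Big(1-\frac{\ln R}{\ln\kappa}\Big)_+\Big)Y^*.$$
Our choice of $R$ gives $\cosh(D/\sqrt{MR})\ge1/\varepsilon$. Also $\operatorname{tr}W_t\le(1+\kappa)\Gamma(V)$ and $Y^*\ge\Gamma(V)/M\ge1/(Md)$. By Lemma 4.1, the server obtains $Y^*$ within a factor $1\pm2\varepsilon$, with probability $1-o(1)$. The bound follows from $\varepsilon=1/\ln\kappa$ and $\ln R\ge2\ln\rho-O_M(\ln\ln\kappa)$.

**Lower bound.** We may assume $\rho\le\sqrt\kappa$, since $\alpha_\Gamma\ge1$. Put $\lambda=\kappa/(4M)$, and apply Lemma 5.1 with
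$$h=3r,\qquad s=1/\lambda,\qquad\delta=1/(100\ln\kappa).$$
Then $K\le73\rho$.

In case $b$, let $C_2,\dots,C_M$ be independent copies of $C^{(b)}$. Let $X_1,Z_2,\dots,Z_M$ be independent $d\times n$ standard Gaussian matrices. Define
$$X_j=X_1C_j+Z_j(I-C_j^2)^{1/2}\quad(j\ge2),\qquad V_j=\frac\lambda dX_jX_j^\top\quad(j\ge1).$$
Each $X_j$ is standard Gaussian, so $\|V\|\le4M\lambda=\kappa$ with probability $1-o(1)$.

*The cases are indistinguishable.* Switch the laws of $C_2,\dots,C_M$ one at a time. At step $j$, the pair $(X_1,X_j)$ has law $\mu_{C_j}$ given $C_j$. Bob plays agent $j$. Alice holds $X_1$, privately samples the remaining agents' inputs, and plays everyone else. The simulation uses $2r$ messages and one output bit, so at most $h$ messages. By Lemma 5.1(c), the probability that the output exceeds any given threshold differs by $o(1)$ between the two cases.

*The gains differ.* Write $[X_1\cdots X_M]=ZB$, where $Z=[X_1\ Z_2\cdots Z_M]$. The matrix $B$ has first block row $(I,C_2,\dots,C_M)$, remaining diagonal blocks $(I-C_j^2)^{1/2}$, and zeros elsewhere.

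With probability $1-o(1)$, the singular values of $Z$ lie in $[\sqrt d/2,2\sqrt d]$. The nonzero eigenvalues of $V$ then lie between those of $(\lambda/4)B^\top B$ and those of $4\lambda B^\top B$.

In case $1$, we have $\det(B^\top B)=\prod_j\det(I-C_j^2)\ge(\zeta/4)^{(M-1)n}$. Hence
$$\Gamma(V)\ge Mn\ln\frac\lambda4+(M-1)n\ln\frac\zeta4\ge n\big(M\ln\kappa-2(M-1)\ln\rho-O_M(\ln\ln\kappa)\big).\tag{12}$$

In case $0$, note that $B^\top B$ is the sum of a matrix of rank $n$ and $\operatorname{diag}(0,I-C_2^2,\dots,I-C_M^2)$. So at most $(1+2M\delta)n$ eigenvalues of $V$ exceed $8\lambda s=8$. Hence
$$\Gamma(V)\le(1+2M\delta)n\ln(1+\kappa)+Mn\ln9\le n\big(\ln\kappa+O_M(1)\big).\tag{13}$$

Both bounds hold with probability $1-o(1)$, and in both cases $\Gamma(V)\ge\Gamma(V_1)\ge1$. Suppose that a protocol had ratio below the quotient of (12) by (13). Its output would exceed the right side of (13) with probability at least $2/3-o(1)$ in case $1$, and at most $1/3+o(1)$ in case $0$. This contradicts indistinguishability. Therefore
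$$\alpha_\Gamma\ge M-\frac{2(M-1)\ln\rho}{\ln\kappa}-O_M\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big).\qquad∎$$

### A.7 Proof of Theorem 5.2 and Corollary 5.1

**Upper bound in Theorem 5.2.** By (1), $\Delta\ge\operatorname{tr}V_2/(1+\kappa)^2$. With Lemma 4.3 and $\Delta\ge1/d$, this shows that the additive errors in Lemma 4.1 are $o(\Delta^*)$. The relative error is $1/\cosh1<2/3$. So the server obtains $\Delta^*$ within an absolute constant factor. Lemma 4.3 and $D\ge\rho/2$ give the bound.

**Lower bound in Theorem 5.2.** Again take $h=3r$, so that $K\le73\rho$. We may assume $K\le\sqrt{\kappa/\ln\kappa}/256$. Otherwise the claimed bound is at most one when $c$ is small.

Use the construction of A.6 with $M=2$, $\lambda=\kappa/8$ and $s=1/\lambda$, but with
$$\delta=\frac K{\sqrt{\kappa\ln\kappa}},\qquad V_2=\frac1{\zeta d}X_2X_2^\top .$$
Our assumption gives $\delta\le1/100$ and $1/\zeta=32K\sqrt{\kappa\ln\kappa}\le\lambda$. So $\|V\|\le\kappa$ with probability $1-o(1)$, and the cases remain indistinguishable. By (1),
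$$\Delta=\Gamma(N/\zeta),\qquad\text{where }N=X_2^\top(I+V_1)^{-1}X_2/d.$$

The matrix $(I+V_1)^{-1}$ dominates the projection onto the orthogonal complement of the columns of $X_1$. Also $\|(I+V_1)^{-1/2}X_1\|^2\le d/\lambda$. Together with the bounds on the singular values of $Z$, these facts give
$$\tfrac14(I-C_2^2)\preceq N\preceq\tfrac2\lambda I+8(I-C_2^2).$$

In case $1$, it follows that $\Delta\ge n\ln(17/16)$.

In case $0$, all but $2\delta n$ eigenvalues of $N$ are at most $18/\lambda$, and $\|N/\zeta\|\le\kappa$. Hence, for an absolute constant $c''$,
$$\Delta\le\frac{18n}{\lambda\zeta}+2\delta n\ln(1+\kappa)\le c''nK\sqrt{\frac{\ln\kappa}\kappa}.$$

In both cases $\Delta\ge\operatorname{tr}V_2/(1+\kappa)^2\ge1$ with probability $1-o(1)$. The threshold argument of A.6 completes the proof. ∎

**Proof of Corollary 5.1.** For (i), the ratio $\alpha_\Gamma$ is nondecreasing in $\kappa$. Apply Theorem 5.1 with an arbitrarily large fixed $\kappa$.

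For (ii), choose $M>\alpha$. Then choose $\kappa$ so large that the quotient of (12) by (13) exceeds $\alpha$. Form a stream by concatenating the agents' contexts from A.6. At step $j$ of the hybrid argument, Bob processes agent $j$'s contexts and Alice processes the rest. The memory state changes hands at most twice per pass. The simulation therefore uses at most $2r+1$ messages, and the same contradiction follows. ∎
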